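# Macroscopic basins of attraction under random perturbations in the pure spherical $p$-spin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the pure spherical $p$-spin model, $p\ge3$, and start the dynamics from a uniformly random point at overlap $q>0$ with a reference configuration. If $1-q^2<1/p$ and the reference is a local minimum, gradient descent returns to it in the limit $N\to\infty$ followed by $t\to\infty$. This holds for all minima at once, marginal ones included. For minima with Hessian gap bounded below, the convergence is exact at large finite $N$. In contrast, the point of lowest energy at the same overlap does not return if the minimum is close enough to the threshold. For an equilibrium reference between the static and dynamical temperatures, the Langevin dynamics has only two possible limiting energies, and it returns to the reference state when $q$ is close to $1$. This disproves the vanishing of uniformly weighted basins reported by Barrat and Franz.

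---

The spherical $p$-spin model is the standard solvable example of a rough energy landscape. Its metastable states are described by the TAP equations [2], and its minima have been counted rigorously [3]. A quench from a random configuration to low temperature ends near the threshold level, where the minima become marginal [4,5]. Much less is known about which configurations a given state attracts.

Barrat and Franz [1] asked whether the dynamics comes back when it starts at overlap $q$ with an equilibrium configuration. They found wide basins when the starting point has Boltzmann weights. With uniform, or *white*, weights they reported that the basins vanish: the limiting energy would exceed the equilibrium value for every $q<1$, and would vary continuously with $q$ near $1$. Numerical work of Chandra and Ioffe [6] later indicated a nontrivial critical overlap, even for aging systems. The picture for Boltzmann weights was refined in [7,8].

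On the rigorous side, Dembo and Subag derived the limiting equations on bounded time intervals, for a white start around a typical deep critical point [9] and for a Gibbs start [10]. Their long-time result for a white start requires high temperature, and the overlap then tends to zero. Local convexity gives a basin of radius proportional to the Hessian gap, which says nothing at the threshold.

In this letter we prove that at zero temperature the white basins of all minima have a radius bounded below independently of the gap. We also determine the rate of return and the possible final energies, and we settle whether white basins vanish in the setting of [1]. The proofs are in the appendices.

We first fix notation and recall the static results that we need. Let $p\ge3$, let $S$ be the unit sphere of $\mathbb R^N$, and set

$$H(x)=N^{-1/2}\sum_{i_1,\dots,i_p}G_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad \xi(u)=u^p,\qquad J=\sqrt{p(p-1)},\qquad E_{th}=\frac{2J}{p},$$

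with independent standard Gaussian couplings. The energy per spin is $-H$, and we call $H(x)$ the *depth* of $x$. The energies and temperatures of [1] are ours divided by $\sqrt2$.

A *minimum* is a local minimum of $-H$ on $S$. It has *gap* $\gamma$ if the spherical Hessian of $-H$ there is at least $\gamma$. We write "w.h.p." for "with probability over $H$ tending to one as $N\to\infty$". For each $\epsilon>0$, w.h.p. every minimum has depth at least $E_{th}-\epsilon$ [3, Theorem 2.14].

The zero-temperature dynamics is

$$\dot x_t=F(x_t),\qquad F(x)=\nabla H(x)-pH(x)\,x .$$

A *white start* at overlap $q\in[0,1]$ from $n\in S$ is $x_0=qn+\sqrt{1-q^2}\,v$, where $v$ is a uniform unit vector orthogonal to $n$. We write $\mathbf P_{n,q}$ for the probability over $v$.

**Theorem 1.** *There are deterministic continuous functions $a(t)=a(t;E,q)$ and $h(t)=h(t;E,q)$ with the following properties.*

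*(i) For all $t,\epsilon>0$ there are $\delta,c>0$ such that, w.h.p., for every $q\in[0,1]$ and every $n\in S$ with $|F(n)|\le\delta$, setting $E=H(n)$,*

$$\mathbf P_{n,q}\Big(\sup_{s\le t}\big(|n\cdot x_s-a(s)|+|H(x_s)-h(s)|\big)>\epsilon\Big)\le e^{-cN}.$$

*In (ii)–(iv), let $0\le q<1$ and $E\ge E_{th}$, and write $pE=J(z+1/z)$ with $0<z\le1$.*

*(ii) Suppose that $1-q^2<\frac{2}{p(1+z^2)}$ or that $Eq^p>E_{th}$. Then, up to constants independent of $t$,*

$$1-a(t)\asymp(1+t)^{-3/2}\,e^{-2p(E-E_{th})t}.$$

*If $1-q^2<1/p$, this applies to every $E\ge E_{th}$, and the constant in the upper bound does not depend on $E$.*

*(iii) If some $\alpha\in(0,1)$ satisfies*

$$\frac{q^2}{1-q^2}+\frac{pE^2\alpha^{p-1}}{1-\alpha^{p-1}}\le\frac{\alpha}{1-\alpha},$$

*then $a(t)^2\le\alpha$ for all $t$.*

*(iv) As $t\to\infty$, either $a(t)\to1$ and $h(t)\to E$, or $h(t)\to E_{th}$.*

The scale $1/p$ is the correct one. For $E=E_{th}$ and large $p$, part (iii) with $\alpha=1-4.3/p$ excludes return once $1-q^2\ge6/p$. If $p,E\to\infty$ with $\log E=o(\sqrt p)$, parts (ii) and (iii) both place the boundary at $p(1-q^2)\sim2\log E$.

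**Corollary.** *Fix $q\in(0,1)$ with $1-q^2<1/p$.*

*(a) There is $K=K(p,q)$ such that for each fixed $t$ there is $c>0$ for which, w.h.p., every minimum $n$ satisfies $\mathbf P_{n,q}\big(|x_t-n|^2>K(1+t)^{-3/2}\big)\le e^{-cN}$.*

*(b) For each $\gamma>0$ there is $c>0$ for which, w.h.p., every minimum $n$ with gap $\gamma$ satisfies $\mathbf P_{n,q}(\lim_t x_t=n)\ge1-e^{-cN}$. The basin of each such minimum has normalized volume at least $p^{-N/2}e^{-o(N)}$.*

*(c) Let $y_t$ be the flow from a uniform point of $S$, and let $x_t$ be the flow from a white start at overlap $q$ from $y_{t_w}$. For every $\epsilon>0$,*

$$\lim_{t\to\infty}\limsup_{t_w\to\infty}\limsup_{N\to\infty}\ \mathbb P\big(|x_t-y_{t_w+t}|>\epsilon\big)=0 .$$

By (c), an aged system recovers its configuration after a macroscopic random kick, although it has no gap.

The mechanism behind (ii) is the inequality

$$1-a(t)^2\le K(1-q^2)(1+t)^{-3/2}\exp\Big(2p\int_0^t\big(E_{th}-h(s)\big)ds\Big),\qquad h\ge Ea^p .$$

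A white perturbation puts little weight on the soft modes, which produces the factor $t^{-3/2}$. This factor is integrable, so the nonlinear feedback stays bounded, as in Fujita's theorem for the semilinear heat equation [11].

Let us now compare with Boltzmann weights. At zero temperature they select the deepest point at overlap $q$.

**Theorem 2.** *There is $c_p>0$ such that for each fixed $q\in[2^{-1/2},1)$, w.h.p. every minimum $n$ with $H(n)\le E_{th}+c_p(1-q^2)^4$ satisfies*

$$\max_{x\in S,\ n\cdot x=q}H(x)\ \ge\ H(n)+c_p(1-q^2)^5 .$$

Depth increases along the flow, so this point does not return to $n$. Near the threshold it is therefore the Boltzmann basin that shrinks to zero, while the white basin stays macroscopic. Deeper points close to marginal minima were studied by the replica method in [7,12].

Finally we take a thermalized reference, as in [1]. Let $\beta=1/T$ satisfy $\beta_d<\beta<\beta_s$, where

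$$\beta_d^2=\frac{(p-1)^{p-1}}{p(p-2)^{p-2}},\qquad \beta_s^2=\inf_{0<u<1}\frac{-u-\log(1-u)}{u^p}.$$

Let $\rho$ be drawn from the Gibbs measure $\propto e^{\beta NH}$. Its depth tends to $\beta$. Let $q_{EA}$ be the largest root in $(0,1)$ of $p\beta^2u^{p-2}(1-u)=1$, and let $q_{th}$ be the largest root in $(0,1)$ of $\beta^2\xi''(u)(1-u)^2=1$. Put

$$\psi(u)=\frac{Tu}{1-u}-\beta\xi'(u),\qquad E_{dyn}=\beta+\frac{\psi(q_{th})}{p}<\beta,\qquad E_*=\beta q_{EA}^{p/2}+\sqrt{p(1-q_{EA})}.$$

Here $E_{dyn}$ is the depth of the aging solution of [4]. The Langevin dynamics $X_t$ is the diffusion on $S$ with generator $\frac TN\Delta_S+F\cdot\nabla$.

**Theorem 3.** *Let $\beta_d<\beta<\beta_s$, and take a white start at overlap $q\in[0,1]$ from $\rho$.*

*(i) Suppose $1-q^2\le1/(p-1)$. With probability at least $1-e^{-cN}$ for large $N$, the gradient flows from $\rho$ and from the white start converge to the same minimum $n_\rho$, whose gap is bounded below. In probability, $\rho\cdot n_\rho\to\sqrt{q_{EA}}$ and $H(n_\rho)\to E_*$.*

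*(ii) For every $q$, the limit $\lim_{t\to\infty}\lim_{N\to\infty}H(X_t)$ exists, the inner limit being in probability, and it equals $\beta$ or $E_{dyn}$. If it equals $\beta$, then $X_t\cdot\rho\to q_{EA}$ and $X_t\cdot n_\rho\to\sqrt{q_{EA}}$ in the same sense. It equals $\beta$ whenever $2\beta^2(1-q^p)<(\beta-E_{dyn})^2$.*

For $q=1$, part (i) proves the state following predicted in [13] for a quench to zero temperature, throughout $\beta_d<\beta<\beta_s$. Part (ii) shows that the white basins of [1] do not vanish, and that the intermediate limiting energies reported there occur for no $q$.

In summary, at zero temperature a white perturbation with $1-q^2<1/p$ is undone for every minimum, however marginal. We have not found the exact critical overlap, nor shown that the returning overlaps form an interval. For marginal minima we say nothing about times that grow with $N$. At positive temperature our explicit window in $q$ is narrow, and it closes as $\beta\downarrow\beta_d$.

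## Appendix A. Dynamical equations

Below, $K$ and $c$ are positive constants independent of $N$. We identify a homogeneous polynomial $P$ of degree $p$ with its symmetric tensor, which has operator norm $\|P\|$ and Euclidean norm $\|P\|_2\ge\|P\|$. The tensor $\sqrt NH$ is a standard Gaussian vector for $\|\cdot\|_2$. A net argument gives $\|H\|\le K_0$ outside an event of probability $e^{-N}$.

The field $F_P(x)=\nabla P(x)-pP(x)x$ is Lipschitz on bounded sets, with constant $O(\|P\|)$. By Gronwall's lemma, trajectories on bounded time intervals are Lipschitz in the starting point and in $P$, uniformly in $N$. We call this *stability*.

Fix $n\in S$ and write $x=an+w$ with $w\perp n$. Then

$$H(x)=H(n)a^p+a^{p-1}F(n)\cdot x+H_n(x),\tag{A1}$$

where $H_n$ collects the terms of degree at least two in $w$. The map $H\mapsto H_n$ is an orthogonal projection. We treat two models together:

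$$P=Ea^p+H\quad(\kappa=0),\qquad P=Ea^p+H_n\quad(\kappa=1).$$

**The limiting space.** We realize the equations of [4,9] as one equation in a Hilbert space. The construction is related to the conditioning and tree methods for message passing [14]. Put

$$\mathcal V_0=\mathbb Rn\oplus L^2[-1,\infty)\oplus L^2[-1,\infty),\qquad \mathcal V_{k+1}=\mathcal V_0\oplus\mathrm{Sym}^{p-1}\mathcal V_k .$$

These spaces are nested. Let $\mathcal V$ be the completion of their union. It is an $L^2$ space over labelled rooted trees, in which $n$ is an atom. The second summand defines an isometry $\ell:\mathrm{Sym}^{p-1}\mathcal V\to\mathcal V_0^\perp$. With $a=a_x=n\cdot x$, set

$$\eta(x)=\sqrt p\,\ell\big(x^{\otimes(p-1)}-\kappa a^{p-1}n^{\otimes(p-1)}\big),\qquad \hat H(x)=Ea^p+x\cdot\eta(x),\qquad \hat F=F_{\hat H}.$$

Writing $\eta'$ for the derivative of $\eta$, we have $\nabla\hat H(x)=E\xi'(a)n+\eta(x)+\eta'(x)^*x$, and

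$$\eta(x)\cdot\eta(y)=\xi'(x\cdot y)-\kappa\xi'(a_xa_y),\tag{A2}$$

$$\eta'(x)^*\eta(y)=\xi''(x\cdot y)\,y-\kappa\xi''(a_xa_y)a_y\,n,\qquad \eta'(x)^*\mathcal V_0=0 .\tag{A3}$$

In the first copy of $L^2$ let $v=1_{[-1,0]}$ and $B_t=1_{[0,t]}$. Consider the deterministic equation

$$dx_t=\big(\nabla\hat H(x_t)-\mu_tx_t\big)dt+\sqrt{2T}\,dB_t,\qquad \mu_t=T+p\hat H(x_t),\qquad x_0=qn+\sqrt{1-q^2}\,v.\tag{A4}$$

From now on $x_t=a_tn+w_t$ denotes its solution, and $h_t=\hat H(x_t)$. We write $X_t$ for the finite-$N$ dynamics at any $T\ge0$.

A contraction $A$ of $\mathcal V_0$ that fixes $n$ extends to $\mathcal V$ by the rule $\Gamma(A)\ell=\ell\,\Gamma(A)^{\otimes(p-1)}$. By induction on $k$, the map $\Gamma$ respects products, adjoints and strong limits. Also $\Gamma(A)\eta(x)=\eta(\Gamma(A)x)$.

For $-1\le s\le\infty$, let $\Pi_s$ be the extension of the projection onto $\mathbb Rn\oplus L^2[-1,s]$, taken in the first copy. It is an orthogonal projection, strongly continuous in $s$. Its range is invariant under $\nabla\hat H$, so $\Pi_tx_t=x_t$.

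**Lemma 1.** *Equation (A4) has a global solution, with $|x_t|=1$. Let $X$ be the dynamics of $P$ from a white start. Let $X'$ be a second trajectory in the same $P$, sharing the start and the noise up to time $s\ge0$, or sharing neither if $s=-1$. Locally uniformly in time,*

$$n\cdot X_t\to a_t,\qquad P(X_t)\to h_t,\qquad X_t\cdot X'_{t'}\to\Pi_sx_t\cdot\Pi_sx_{t'} .$$

*Deviations of fixed size have exponentially small probability.*

*Proof.* Let $\mathcal W_0\subset\mathcal V_0$ be spanned by $n$ and by the two copies of $v$ and of the increments of $B$ on a finite time grid. Build $\mathcal W_k$ from $\mathcal W_0$ as above.

The finite-$N$ counterparts of these vectors are $n$, the white directions, and the increments of $W/\sqrt N$, where $W$ is a driving Brownian motion. They are independent of $H$ and have the same limiting Gram matrix. Orthonormalizing them gives an isometry $U:\mathcal W_0\to\mathbb R^N$ with $Un=n$. Let $u_i$ be the images of the basis vectors.

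The remaining basis vectors of $\mathcal W_{k+1}$ are indexed by multisets $I=\{i_1,\dots,i_{p-1}\}$ of indices of $\mathcal W_k$. List all indices level by level. At step $I$, reveal

$$r_I=H(u_{i_1},\dots,u_{i_{p-1}},\cdot),$$

and let $u_I$ be its normalized component orthogonal to the earlier vectors. This extends $U$ to every fixed $\mathcal W_k$.

The tensors probed by this new component are orthogonal to those probed earlier. Conditionally on the past, its coordinates are therefore independent centered Gaussians of variance $I!/(p!N)$, where $I!$ is the product of the factorials of the multiplicities. Its length tends to $\sqrt{I!/p!}$.

Consider an entry of $H$ in the basis $(u_i)$. Write its multiset of indices as $I\cup\{j\}$, where $I$ is its earliest sub-multiset of size $p-1$. There are three cases.

- If $j$ comes after $I$, the entry is zero.
- If $j$ is the index $I$ itself, the entry is the length just computed.
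- If $j$ comes before $I$, the corresponding tensor is known before step $I$ and is orthogonal to all those probed earlier. The entry is then conditionally centered Gaussian, with variance at most $1/N$.

Thus $H\circ U$ converges on $\mathcal W_k$ to $\sum_I\sqrt{p!/I!}\;x_{i_1}\cdots x_{i_{p-1}}x_I$. This is $x\cdot\eta(x)$ for $\kappa=0$. Passing to $H_n$ removes the term $I=\{n,\dots,n\}$. In both models, therefore,

$$P\circ U\to\hat H\ \text{ on each }\mathcal W_k,\qquad P(U\mathcal W_k,\dots,U\mathcal W_k,\cdot)\subset U\mathcal W_{k+1}.\tag{A5}$$

It follows that $F_P(Uy)-U\hat F(y)\to0$ uniformly on bounded subsets of $\mathcal W_k$.

The finite-$N$ equation is

$$dX=\big(F_P(X)-T(1-1/N)X\big)dt+\sqrt{2T/N}\,\big(dW-X\,(X\cdot dW)\big).$$

Its last term has quadratic variation $2Tt/N$. Take a compact interval on which (A4) has a solution, and project $x_t$ onto $\mathcal W_k$. For a fine grid and large $k$, the projection is uniformly close to $x_t$. Its image under $U$ then solves the integrated finite-$N$ equation up to an arbitrarily small error, so it is close to $X_t$ by Gronwall's lemma.

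This proves the first two limits. It also shows that $|x_t|=1$, so the solution is global. All the random errors have exponentially small tails.

The second trajectory corresponds to $\Gamma(A)x_t$, where $A$ exchanges the two copies of $L^2(s,\infty)$. Since $\Pi_\infty\Gamma(A)\Pi_\infty=\Pi_s$, the third limit follows. ∎

**Positivity.** We use the following *cone principle*. Let $\mathcal C$ be a closed convex cone, and let $\Phi$ be a polynomial map with $\Phi(\mathcal C)\subset\mathcal C$. Suppose that $y$ is continuous and

$$y_t=b_t+\int_0^tk(t,s)\Phi(y_s)\,ds,$$

with $b_t\in\mathcal C$ and $k\ge0$ continuous. Then $y_t\in\mathcal C$, by Gronwall's lemma applied to the distance from $y_t$ to $\mathcal C$.

Let $g(t)$ be the mean of $e^{\lambda t}$ under the semicircle law on $[-2J,2J]$. Then $g(t)\asymp(1+t)^{-3/2}e^{2Jt}$. Its Laplace transform satisfies $\hat g(J(z+1/z))=z/J$ for $0<z\le1$, that is, $\omega=1/\hat g(\omega)+J^2\hat g(\omega)$. Taking Laplace transforms, one checks that

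$$g'=J^2\,g*g,\qquad g(t+t')=g(t)g(t')+J^2\!\int_0^t\!\!\int_0^{t'}\!g(t-s)g(t'-s')g(s+s')\,ds'ds.\tag{A6}$$

Put $M_t=\int_0^t\mu_s\,ds$ and $C(t,s)=x_t\cdot x_s$. Define the response by $R(s,s)=1$ and

$$\partial_tR(t,s)=-\mu_tR(t,s)+\int_s^t\Sigma(t,u)R(u,s)\,du,\qquad \Sigma=\xi''(C)R.\tag{A7}$$

For a random start, the positivity of these equations was used in [15].

**Lemma 2.** *Let $E\ge0$. Then $x_t$ is a nonnegative element of $\mathcal V$. Moreover $C(t,s)\ge a_ta_s\ge0$, $h_t\ge Ea_t^p$, $R>0$, and*

$$x_t=R(t,0)x_0+\int_0^tR(t,s)\Big[\big(\eta(x_s)+f_sn\big)ds+\sqrt{2T}\,dB_s\Big],\tag{A8}$$

*where $f_t=E\xi'(a_t)-\kappa\int_0^tR(t,s)\xi''(a_ta_s)a_s\,ds$.*

*Proof.* The multilinear form of $\hat H$ is nonnegative on nonnegative functions, so $\nabla\hat H$ preserves their cone. The cone principle, with kernel $e^{M_s-M_t}$, gives $x_t\ge0$. The bounds on $C$ and $h$ follow.

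The Picard iterates for $e^{M_t-M_s}R(t,s)$ increase from $1$, and by (A6) they are bounded by $g(t-s)$. So $R$ exists and is positive.

Let $y_t$ be the right side of (A8). By (A3),

$$\eta'(x_t)^*y_t=\int_0^t\Sigma(t,s)x_s\,ds+\big(f_t-E\xi'(a_t)\big)n .$$

Using (A4) and (A7), the difference $d=x-y$ satisfies $d_0=0$ and

$$\dot d_t=-\mu_td_t+\eta'(x_t)^*d_t+\int_0^t\Sigma(t,s)d_s\,ds .$$

Hence $d=0$. ∎

## Appendix B. White weighting

Here $T=0$ and $\kappa=1$. The functions in Theorem 1 are $a(t)=a_t$ and $h(t)=h_t$. They are continuous in $(t,E,q)$ by stability.

**The main inequality.** Let $E\ge E_{th}$, $D(t,t')=w_t\cdot w_{t'}$ and $D_t=D(t,t)=1-a_t^2$. By (A8) and (A2),

$$D(t,t')=D_0R(t,0)R(t',0)+\int_0^t\!\!\int_0^{t'}\!R(t,s)R(t',s')\big[\xi'(a_sa_{s'}+D(s,s'))-\xi'(a_sa_{s'})\big]ds'ds .$$

Put $b_t=a_t^{p-2}$ and $\tau_t=\int_0^tb_s\,ds$. By Lemma 2, $\xi''(C(t,s))$ lies between $J^2b_tb_s$ and $J^2$. Likewise, the bracket lies between $J^2b_sb_{s'}D(s,s')$ and $J^2D(s,s')$.

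Substitute the lower bounds in (A7) and in the equation for $D$. By (A6), the resulting equations have the solutions

$$e^{M_s-M_t}g(\tau_t-\tau_s)\qquad\text{and}\qquad D_0\,e^{-M_t-M_{t'}}g(\tau_t+\tau_{t'}).$$

The upper bounds give the same expressions with $\tau_t$ replaced by $t$. Once the factors $e^{-M}$ are removed, all kernels are nonnegative, so the Picard iterates are ordered. Therefore

$$D_0\,g(2\tau_t)\,e^{-2M_t}\le D_t\le D_0\,g(2t)\,e^{-2M_t}.\tag{B1}$$

**Proof of Theorem 1(ii).** Put $Y_t=\int_0^tD_s\,ds$. Since $\mu_t\ge pEa_t^p\ge pE(1-pD_t/2)$, inequality (B1) gives

$$\dot Y_t=D_t\le D_0\,g(2t)\,e^{-2pEt}\,e^{p^2EY_t}.\tag{B2}$$

Multiply by $p^2E\,e^{-p^2EY_t}$ and integrate:

$$1-e^{-p^2EY_t}\le\tfrac12p^2ED_0\,\hat g(pE)=\tfrac p2(1+z^2)D_0 .$$

Under the first hypothesis the right side is less than $1$, so $Y_\infty<\infty$. Under the second, $\mu_t\ge\mu_0>2J$, because $h$ is nondecreasing. Then (B1) again gives $Y_\infty<\infty$.

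The upper bound now follows from (B2). If $pD_0<1$, we obtain

$$D_t\le\frac{D_0}{1-pD_0}\,g(2t)\,e^{-2pEt}\qquad\text{for every }E\ge E_{th}.\tag{B3}$$

For the lower bound, note that $h_t$ increases to $E$, so $M_t\le pEt$. Also $t-\tau_t\le pY_\infty$, and $g(2\tau_t)\ge e^{-4J(t-\tau_t)}g(2t)$. Now use the left side of (B1). ∎

**Proof of Theorem 1(iii).** Starting from $\alpha n$, iterate

$$y\mapsto\alpha n+(1-\alpha)\Big[\frac{q}{\sqrt{1-q^2}}\,v+\frac{E}{1-\alpha^{p-1}}\,\eta(y)\Big].$$

The iterates increase pointwise and satisfy $n\cdot y=\alpha$. If $|y|^2\le\alpha$, then $|\eta(y)|^2\le p\alpha^{p-1}(1-\alpha^{p-1})$. By hypothesis, the next iterate then has squared norm at most $\alpha^2+\alpha(1-\alpha)=\alpha$. So the iterates converge to a fixed point $y$ with $|y|^2\le\alpha$.

By (A8) and (A2),

$$x_t\cdot y=\alpha a_t+(1-\alpha)\Big[qR(t,0)+\frac{E}{1-\alpha^{p-1}}\int_0^tR(t,s)\big(\xi'(x_s\cdot y)-\alpha^{p-1}\xi'(a_s)\big)ds\Big].$$

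Equation (A8) also gives $a_t\le qR(t,0)+E\int_0^tR(t,s)\xi'(a_s)\,ds$. Hence

$$x_t\cdot y-a_t\ge\frac{(1-\alpha)E}{1-\alpha^{p-1}}\int_0^tR(t,s)\big(\xi'(x_s\cdot y)-\xi'(a_s)\big)ds .$$

Gronwall's lemma for the negative part gives $a_t\le x_t\cdot y\le\sqrt\alpha$. ∎

**Proof of Theorem 1(iv).** The first two paragraphs apply to both values of $\kappa$. Since $\dot h_t=|\dot x_t|^2$ and $h$ is bounded, $\mu_t$ increases to a limit $\mu_\infty$. Moreover $\hat F(x_t)\to0$, and $x_t-x_{t-\tau}\to0$ locally uniformly in $\tau$. By (A7) and (A6),

$$R(t,t-\tau)\to e^{-\mu_\infty\tau}g(\tau)\quad\text{locally uniformly in }\tau.\tag{B4}$$

All the contributions to $w_t$ in (A8) are nonnegative. For every $L$, therefore,

$$1\ge|w_t|\ge|\eta(x_t)|\int_0^Le^{-\mu_\infty\tau}g(\tau)\,d\tau-o(1).$$

If $\mu_\infty<2J$, the integral is unbounded in $L$, and so $\eta(x_t)\to0$.

For $\kappa=1$ this would give $a_t\to1$, and hence $\mu_\infty=pE\ge2J$, a contradiction. If $\mu_\infty>2J$, then (B1) gives $a_t\to1$ and $h_t\to E$. The remaining case is $h_t\to E_{th}$. ∎

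**Proof of Theorem 1(i).** Lemma 1 concerns one fixed $n$. To cover all $n$ we need failure probability $e^{-LN}$ with $L$ arbitrarily large. We obtain it from the orthogonality of independent trajectories, in the spirit of Subag's uniform concentration [16].

By (A8), $\Pi_{-1}w_t=\int_0^tR(t,s)\eta(\Pi_{-1}x_s)\,ds$. Since $|\eta(an+w)|\le J|w|$ on the unit ball, $\Pi_{-1}w_t=0$. This also holds for $E<0$: the bound $|\xi''(C)|\le J^2$ still gives the existence of $R$, and the proof of (A8) uses no positivity. By Lemma 1, two independent white trajectories therefore have asymptotically orthogonal components in $n^\perp$.

Fix $n$ and a finite grid of values $(E,q)$. Let $\mathrm{Err}$ be the supremum in (i), computed for the polynomial under consideration. Let $\mathbf E$ denote the average over white starts.

Let $\mathcal A$ be the set of values $Q$ of $H_n$ with $\|Q\|\le K$ and the following property. At every grid point, two independent white trajectories $X,X'$ of $Ea^p+Q$ satisfy

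$$\mathbf E\,\mathrm{Err}+\mathbf E\sup_{s\le t}\big|X_s\cdot X'_s-(n\cdot X_s)(n\cdot X_s')\big|\le\epsilon_N .$$

For a suitable sequence $\epsilon_N\to0$, this set has probability at least $1/2$. By Gaussian isoperimetry, outside an event of probability $e^{-L^2N/2}$,

$$H_n=Q+\Delta,\qquad Q\in\mathcal A,\qquad\|\Delta\|_2\le L,\qquad\Delta(n,\dots,n,\cdot)=0.\tag{B5}$$

Along a trajectory of $Ea^p+Q$, put $Z=X_s^{\otimes(p-1)}-(n\cdot X_s)^{p-1}n^{\otimes(p-1)}$, and define $Z'$ from $X'$ in the same way. Then $\nabla\Delta(X_s)=p\Delta(Z,\cdot)$, and

$$\mathbf E|\Delta(Z,\cdot)|^2\le L^2\,\|\mathbf E\,Z\otimes Z\|_{op}\le L^2\big(\mathbf E(Z\cdot Z')^2\big)^{1/2}\le KL^2\sqrt{\epsilon_N}.$$

The last step uses $Z\cdot Z'=(X_s\cdot X'_s)^{p-1}-(n\cdot X_s)^{p-1}(n\cdot X'_s)^{p-1}$.

By Gronwall's lemma, adding $\Delta$ changes the trajectory and its depth by $o(1)$ in mean. So for every fixed $L$, outside an event of probability $e^{-L^2N/2}$, the polynomial $Ea^p+H_n$ has $\mathbf E\,\mathrm{Err}=o(1)$ at every grid point.

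Now take a $\delta$-net of $S$ with at most $(3/\delta)^N$ points, and a grid of mesh $\delta$ for $E\in[-K_0,K_0]$ and for $\arccos q$. Choose $L$ large enough for a union bound over the net.

Suppose $|F(n)|\le\delta$. Let $n'$ be the nearest net point, and let $E'$ be the grid value nearest to $H(n)$. By (A1),

$$\|H-E'(n'\cdot x)^p-H_{n'}\|\le K\delta .$$

Couple the white starts around $n$ and $n'$ by a rotation. Stability gives $\mathbf E\,\mathrm{Err}\le K_t\delta+o(1)$ for $H$ at $(n,q)$, where $K_t$ does not depend on $L$ or $\delta$. Choose $\delta$ so that this is at most $\epsilon/2$. Finally, $\mathrm{Err}$ is a Lipschitz function of $v$, and concentration on the sphere gives (i). ∎

**Proof of the Corollary.** All minima have depth at least $E_{th}-o(1)$. Part (a) therefore follows from Theorem 1(i), (B3) and continuity in $E$. The bound is uniform over overlaps in $[q,1]$.

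If $n$ has gap $\gamma$, then $(x-n)\cdot F(x)\le-\gamma|x-n|^2+K|x-n|^3$. So $n$ attracts a ball of radius $c\gamma$, and by (a) the flow enters this ball in bounded time. The basin thus contains most of the cap $\{n\cdot x\ge q\}$, whose volume is $(1-q^2)^{N/2}e^{-o(N)}$. Letting $1-q^2\uparrow1/p$ proves (b).

For (c), a uniform point is within $o(1)$ of a white start at overlap $0$ from the ground state. At overlap $0$, Theorem 1(iii) gives $a\equiv0$. Then $h$ does not depend on $E$, and by (iv) it tends to $E_{th}$. In the stated order of limits, $H(y_{t_w})\to E_{th}$ and

$$\int_{t_w}^{t_w+t}|F(y_s)|^2ds\to0 .$$

Hence $F(y_{t_w})\to0$ and $y_{t_w+t}-y_{t_w}\to0$. Apply Theorem 1(i) and (B3) with $n=y_{t_w}$. ∎

## Appendix C. Boltzmann weighting

We prove Theorem 2. Put $D=1-q^2$. On the sphere $\{n\cdot x=q\}$, the field $H_n$ is a mixed spherical model without external field, with mixture

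$$\xi_q(s)=\xi(q^2+Ds)-\xi(q^2)-\xi'(q^2)Ds .$$

We use two known facts about such models.

- The maximum converges in probability to $\mathcal Q=\inf_\varphi\frac12\int_0^1(\xi_q''\varphi+1/\varphi)\,ds$, where $\varphi$ ranges over positive, nonincreasing, concave functions [17, Theorem 1].
- For fixed $k$ and $\epsilon$, w.h.p. there are $k$ points with values within $\epsilon$ of the maximum and mutual overlaps, within that sphere, at most $\epsilon$ in absolute value [18, Corollary 1.7].

Let $\varphi_0=(\xi_q'')^{-1/2}$. Then

$$\int_0^1\frac{ds}{\varphi_0}=E_{th}(1-q^p),\qquad \frac12\Big(\xi_q''\varphi+\frac1\varphi\Big)=\frac1{\varphi_0}+\frac{(\varphi-\varphi_0)^2}{2\varphi\varphi_0^2}.$$

For $q^2\ge1/2$ we have $\varphi_0\asymp1/D$ and $\varphi_0''\asymp D$, with constants depending only on $p$. For $s\in[0,1/3]$, compare the second differences of $\varphi$ and $\varphi_0$ at $s$, $s+1/3$, $s+2/3$. Since $\varphi$ is concave, $|\varphi-\varphi_0|\ge cD$ at one of these points, and there the last term above is at least $cD^5$. Integrating over $s$ gives

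$$\mathcal Q\ge E_{th}(1-q^p)+cD^5 .$$

To make this uniform in $n$, use (B5), with $\mathcal A$ now the event that $k$ such points $x_i$ exist with values at least $\mathcal Q-2\epsilon$. The tensors $Z_i=x_i^{\otimes p}-q^pn^{\otimes p}$ have norm at most $1$, and their mutual inner products are at most $p\epsilon$ in absolute value. Hence

$$\Big|\frac1k\sum_i\Delta(x_i)\Big|=\Big|\Delta\cdot\frac1k\sum_iZ_i\Big|\le L\sqrt{1/k+p\epsilon}.$$

Choose the net first, then $L$, then $k$ and $\epsilon$. The net argument of Appendix B shows that, w.h.p., every minimum $n$ satisfies

$$\max_{n\cdot x=q}H\ge H(n)q^p+\mathcal Q-o(1)\ge H(n)-\big(H(n)-E_{th}\big)(1-q^p)+cD^5-o(1).$$

Since $1-q^p\le pD/2$, the theorem follows for small $c_p$. ∎

## Appendix D. Thermalized reference configuration

**Planting.** We use the usual planted model, as in [19]. Let $\mathcal Z$ be the partition function. The law of $(H,\rho)$ has density $\mathbb E\mathcal Z/\mathcal Z$ with respect to the law of $(P,n)$, where $n$ is uniform and $P=\beta a^p+H$.

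For $\beta<\beta_s$, the quenched and annealed free energies have the same limit [20]. By Gaussian concentration, for each $\epsilon>0$ the density is at most $e^{\epsilon N}$ outside an exponentially unlikely event. Exponentially unlikely events for $(P,n)$ are therefore exponentially unlikely for $(H,\rho)$. So we take $\kappa=0$ and $E=\beta$.

**Invariant cones.** Put

$$\Psi(y)=\beta\xi'(a_y)n+\eta(y),\qquad \mathcal C(u)=\{y:a_y\ge\sqrt u\,|y|\},\qquad u_d=\frac{p-2}{p-1}.$$

We have $\eta(y)\perp n$ and $|\eta(y)|^2=p|y|^{2p-2}$. So $\Psi$ preserves the convex cone $\mathcal C(u)$ whenever $p\beta^2u^{p-2}(1-u)\ge1$. This is the state evolution criterion of tensor PCA [21], and it holds for $u_d\le u\le q_{EA}$. By (A8) and the cone principle, at every dynamical temperature,

$$\Pi_{-1}x_t=qR(t,0)n+\int_0^tR(t,s)\Psi(\Pi_{-1}x_s)\,ds\ \in\ \mathcal C(q_{EA}).\tag{D1}$$

Define

$$z_*=\sqrt{(p-1)(1-q_{EA})}=\frac{J}{p\beta\, q_{EA}^{(p-2)/2}}<1 .$$

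Then $pE_*=J(z_*+1/z_*)$. By (A2), $\eta$ is $J$-Lipschitz on the unit sphere of $\mathcal V$. The map

$$y\mapsto\sqrt{q_{EA}}\,n+(z_*/J)\,\eta(y)\tag{D2}$$

is therefore a contraction of that sphere. Let $m_*$ be its fixed point. It lies in the range of $\Pi_{-1}$.

**Lemma 3.** *Let $y_j$ be unit vectors in the range of $\Pi_\infty$, with $\Pi_{-1}y_j\in\mathcal C(q_{EA})$ and $\hat F(y_j)\to0$. Suppose that for some $\zeta\in(0,1)$,*

$$p\hat H(y_j)\to J(\zeta+1/\zeta),\qquad \limsup_j\ \zeta p\beta\,(n\cdot y_j)^{p-2}\le J .$$

*Then $\zeta=z_*$ and $y_j\to m_*$.*

*Proof.* The first step adapts an idea of [22]: a stable well cannot vary continuously with independent randomness. For a unit vector $y$, put $u=y-\Pi_sy$. By (A2),

$$|\eta(y)-\Pi_s\eta(y)|\le J|u|,\qquad |\eta'(y)u|^2=J^2\big(|u|^2+(p-2)|u|^4\big).$$

Also $\Pi_s\eta'(y)u=\eta'(\Pi_sy)\Pi_su=0$. Hence

$$u\cdot\nabla\hat H(y)=u\cdot\eta(y)+u\cdot\eta'(y)u\le J|u|^2\big(2+p|u|^2\big),$$

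and so

$$|\hat F(y)|\ge|u|\,\big(p\hat H(y)-2J-Jp|u|^2\big).$$

For small fixed $\delta$ and large $j$, this excludes $|y_j-\Pi_sy_j|=\delta$ for every $s$. That norm is continuous in $s$ and tends to $0$ as $s\to\infty$. Therefore $y_j-\Pi_{-1}y_j\to0$.

Every limit point $a$ of $n\cdot y_j$ now satisfies $a\ge\sqrt{q_{EA}}$. The last hypothesis gives $\zeta\le z_*$, so $\lim\hat H(y_j)\ge E_*$. On the other hand, the Cauchy–Schwarz inequality gives

$$\lim\hat H(y_j)\le\beta a^p+\sqrt{p(1-a^2)} .$$

The right side decreases strictly on $[\sqrt{q_{EA}},1]$, starting from $E_*$. So $a=\sqrt{q_{EA}}$, $\zeta=z_*$, and Cauchy–Schwarz is asymptotically an equality. This says that $y_j$ is an approximate fixed point of the contraction (D2). Thus $y_j\to m_*$. ∎

**Proof of Theorem 3(i).** Take $T=0$ in (A4). Since $x_0\in\mathcal C(u_d)$, equation (A8) and the cone principle give $a_t^2\ge u_d$ for all $t$.

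Here $|\eta(x_t)|=\sqrt p$, so the proof of Theorem 1(iv) gives $\mu_\infty\ge2J$. Write $\mu_\infty=J(\zeta+1/\zeta)$ with $\zeta\le1$. The $n$-component of (A8), together with (B4) and $\hat g(\mu_\infty)=\zeta/J$, gives

$$\limsup_t\ \zeta p\beta\,a_t^{p-2}\le J .$$

Since $p\beta_du_d^{(p-2)/2}=J$, we get $\zeta\le\beta_d/\beta<1$. By (D1) and Lemma 3, $x_t\to m_*$. In particular $\hat F(m_*)=0$ and $\hat H(m_*)=E_*$. This includes the case $q=1$.

To pass to finite $N$ we must bound the Hessian. Let $u\perp m_*$, and let $\theta$ be the length of the projection of $u$ onto the plane spanned by $n$ and $m_*$. We have $m_*\cdot\eta(x)=(z_*/J)\xi'(m_*\cdot x)$, whose derivatives along $u$ vanish. So $\eta'(m_*)u$ is orthogonal to that plane, and by (A2) it has length $J|u|$. Therefore

$$\nabla^2\hat H(m_*)(u,u)=Jz_*\theta^2+2u\cdot\eta'(m_*)u\le Jz_*\theta^2+2J|u|\sqrt{|u|^2-\theta^2}\le2J|u|^2.\tag{D3}$$

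Let $\hat y\in\mathcal W_k$ be the $k$-th iterate of (D2) from $n$. Put $y=U\hat y$ and $A=\nabla^2P(y)$. Split $\mathbb R^N$ into layers numbered $0,\dots,L$:

$$U\mathcal W_k,\qquad U\mathcal W_{k+j}\ominus U\mathcal W_{k+j-1}\quad(1\le j<L),\qquad (U\mathcal W_{k+L-1})^\perp .$$

By (A5), $A$ is block tridiagonal. Let $\Theta$ act on layer $j$ as multiplication by $\pi j/2L$. Then

$$A=(\cos\Theta)A(\cos\Theta)+(\sin\Theta)A(\sin\Theta)+O(\|A\|/L^2).$$

The operator $\cos\Theta$ maps $y^\perp$ into $y^\perp\cap U\mathcal W_{k+L-1}$, where (A5) and (D3) apply. The operator $\sin\Theta$ maps into $(U\mathcal W_k)^\perp$. Conditionally on the construction of $U\mathcal W_k$, the compression of $A$ to that space has not been probed, and it is a GOE matrix with limiting edge $2J$.

For large $k$ and $L$, it follows that $A\le2J+\epsilon$ on $y^\perp$, outside an exponentially unlikely event. Since $pE_*>2J$, the spherical Hessian of $-P$ at $y$ is at least $\gamma=(pE_*-2J)/2$.

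Given $\delta>0$, we may also arrange that $|F_P(y)|\le\delta$, and that both flows are within $\delta$ of $y$ at some fixed time. Third derivatives are bounded, so $-P$ is strongly convex on a cap of radius $c\gamma$ around $y$. For small $\delta$, this cap contains a unique minimum. It is within $O(\delta/\gamma)$ of $y$ and attracts both flows. Letting $\delta\to0$ identifies its overlap and its depth. ∎

**Proof of Theorem 3(ii).** Now $T=1/\beta$ in (A4). Step 2 follows the entropy production argument of [23], and Step 4 uses the dynamical TAP idea of [24].

*Step 1: entropy.* Given $P$, the reference $n$ has the Gibbs law $\nu_{eq}$. Let $\nu_s$ be the conditional law of $X_s$ given $P$. The white perturbation preserves the uniform measure, so it does not decrease entropy. Hence

$$\mathrm{KL}(\nu_s|\nu_{eq})\le\mathrm{KL}(\nu_0|\nu_{eq})\le\beta N\big(\nu_{eq}(P)-\nu_0(P)\big).$$

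The right side has mean $N\beta^2(1-q^p)$. The variable $P(n)$ is Gaussian, with mean $\beta$ and variance $1/N$. The entropy inequality therefore gives

$$(h_s-\beta)^2\le2\beta^2(1-q^p)\qquad\text{for all }s.\tag{D4}$$

*Step 2: asymptotic reversibility.* Let $\mathsf L$ be the generator, and put $V_s=-\frac TN\nabla\log(d\nu_s/d\nu_{eq})$. Entropy dissipation gives $\int_0^\infty\nu_s(|V_s|^2)\,ds\le2\|P\|$. For smooth $\phi$ and $\tilde\phi$, integration by parts gives

$$\nu_s(\tilde\phi\,\mathsf L\phi-\phi\,\mathsf L\tilde\phi)=\nu_s(\tilde\phi\,V_s\cdot\nabla\phi-\phi\,V_s\cdot\nabla\tilde\phi).$$

On the event $\|P\|\le K$, the map $\Phi_t(x)=\mathbb E[X_t\mid X_0=x,\,P]$ is $e^{Kt}$-Lipschitz, by the Bakry–Émery gradient bound. So $\Lambda_s(t,t')=\nu_s(\Phi_t\cdot\Phi_{t'})$ satisfies

$$|\partial_s\Lambda|+|(\partial_t-\partial_{t'})\Lambda|+|\partial_s\nu_s(P)|\le Ke^{K(t+t')}\,\nu_s(|V_s|^2)^{1/2}.$$

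By Lemma 1, $\Lambda_s(t,t')\to\Pi_sx_{s+t}\cdot\Pi_sx_{s+t'}$. For fixed $t$ and $t'$, consider the three functions of $s$

$$\Pi_sx_{s+t}\cdot\Pi_sx_{s+t'}-C(s+t+t',s),\qquad C(s+t+t',s+t')-C(s+t,s),\qquad\mu_{s+t}-\mu_s .$$

They are square integrable, by Fatou's lemma, and uniformly continuous, by the bound on $\partial_s$. Hence they tend to zero.

The curve $x_t$ is uniformly continuous. So every sequence $s\to\infty$ has a subsequence along which, locally uniformly for $t\ge t'\ge0$,

$$\mu_{s+t}\to\mu,\qquad C(s+t,s+t')\to\bar C(t-t'),\qquad\Pi_sx_{s+t}\cdot\Pi_sx_{s+t'}\to\bar C(t+t').\tag{D5}$$

By (A7), $R(s+t,s+t')\to\bar R(t-t')>0$, where

$$\bar R'=-\mu\bar R+\big(\xi''(\bar C)\bar R\big)*\bar R,\qquad\bar R(0)=1.\tag{D6}$$

By (A4), $x_{s+\delta}-\Pi_sx_{s+\delta}=\sqrt{2T}(B_{s+\delta}-B_s)+O(\delta^{3/2})$. Take the inner product with $x_{s+t}$ and use (A8) and (D5):

$$\bar C(t-\delta)-\bar C(t+\delta)=2T\int_0^\delta\bar R(t-u)\,du+O(\delta^{3/2}).$$

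Summing over a fine grid gives $\bar C'=-T\bar R$.

*Step 3: the plateau.* It follows that $\bar C$ decreases from $1$ to some $\bar q\ge0$, and that $\chi:=\int_0^\infty\bar R=\beta(1-\bar q)$. Integrating (D6) gives

$$0<\bar R(t)\le1+\beta\big(1-\bar C(t)\big)\big[\beta p-\beta\xi'(\bar C(t))-\mu\big].$$

As $t\to\infty$, the second inequality becomes an equality and $\bar R(t)\to0$. Thus

$$\mu=T+p\beta+\psi(\bar q),\qquad\psi(u)>\psi(\bar q)\ \text{ for }\bar q<u<1.\tag{D7}$$

The derivative $\psi'$ has the sign of $1-\beta^2\xi''(u)(1-u)^2$. So $\psi$ increases, then decreases until $q_{th}$, then increases. Since $\psi(u_d)<0=\psi(0)$, its global minimum on $[0,1)$ is at $q_{th}$. Hence (D7) forces $\bar q\ge q_{th}$.

*Step 4: the TAP equation.* Put $m_t=\Pi_sx_t$. Project (A4) and (A8), and use (A3). For $u\le s$ we have $m_t\cdot m_u=C(t,u)$, so the contributions of times before $s$ cancel. For $t>s$ we are left with

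$$\nabla\hat H(m_t)=\dot m_t+\mu_tm_t-\int_s^tR(t,u)\big[\xi''(C(t,u))-\xi''(m_t\cdot m_u)\big]m_u\,du .$$

By (D5), $|m_{s+t}-m_{s+t'}|^2\to\bar C(2t)+\bar C(2t')-2\bar C(t+t')$, which is small when both $t$ and $t'$ are large.

Average the equation over $[s+L,s+L+1]$. Let $s\to\infty$ along the subsequence, and then let $L\to\infty$. Since $\bar R$ is integrable, the vector $m=m_{s+L}$ satisfies

$$|m|^2\to\bar q,\qquad\nabla\hat H(m)=\big(1/\chi+\chi\xi''(\bar q)\big)m+o(1),\qquad a_m\ge\chi\beta\xi'(a_m)-o(1).$$

The last relation comes from the $n$-component of (A8).

Put $\zeta=\beta(1-\bar q)\sqrt{\xi''(\bar q)}$. As a function of $\bar q\in[q_{th},1)$, it decreases strictly. It equals $1$ at $q_{th}$ and $z_*$ at $q_{EA}$.

Suppose $\bar q>q_{th}$. By homogeneity and (D1), a diagonal sequence of the vectors $m/|m|$ satisfies the hypotheses of Lemma 3. So $\bar q=q_{EA}$ and $m\to\sqrt{q_{EA}}\,m_*$.

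Since $\psi(q_{EA})=0$, equation (D7) shows that every limit point of $h_t$ is $\beta$ or $E_{dyn}$. By continuity, $h_t$ converges to one of these values. Under the stated condition on $q$, inequality (D4) excludes $E_{dyn}$.

Suppose the limit is $\beta$. The value of $\mu$ determines $\bar C$, through (D6) and $\bar C'=-T\bar R$, so no subsequence is needed. Hence $\Pi_{-1}x_t\to\sqrt{q_{EA}}\,m_*$. This gives $n\cdot x_t\to q_{EA}$ and $m_*\cdot x_t\to\sqrt{q_{EA}}$. The approximation in Lemma 1, and that of $n_\rho$ by $U\hat y$ in part (i), give the finite-$N$ statements. ∎
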